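Claude

*Autonomous unpublished manuscript*

Partial differential equations/Optimal control

# Une cascade de deux équations des ondes à coefficients variables et à couplage positif ou nul qui n'est approximativement contrôlable en aucun temps fini

**Résumé** – Nous construisons, sur un cylindre de dimension deux, un système de deux équations des ondes couplées en cascade, à coefficients réguliers et indépendants du temps, qui n'est approximativement contrôlable par un seul contrôle en aucun temps fini. Le contrôle agit sur une moitié du cylindre ; le couplage y est nul, et il est strictement positif sur l'autre moitié. L'opérateur elliptique a un coefficient variable, mais il est aussi proche que l'on veut du laplacien plat. Aucune des deux moitiés ne vérifie la condition de contrôle géométrique.

# A variable-coefficient cascade of two wave equations with nonnegative coupling which is not approximately controllable in any finite time

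**Abstract** – We construct, on a two-dimensional cylinder, a cascade system of two wave equations with smooth time-independent coefficients which is not approximately controllable by a single control in any finite time. The control acts on one half of the cylinder. The coupling vanishes there and is positive on the other half. The elliptic operator has a variable coefficient, but can be taken arbitrarily $C^\infty$-close to the flat Laplacian. Neither half satisfies the Geometric Control Condition. Hence the two geometric hypotheses in Alabau-Boussouira's controllability theorem for cascade systems cannot both be dropped, even if one asks only for approximate controllability.

**Version française abrégée.** Une équation des ondes scalaire à coefficients réguliers indépendants du temps est approximativement contrôlable en temps fini depuis tout ouvert non vide. Le système en cascade (1), avec $c\ge0$, est contrôlable en temps grand lorsque les zones de contrôle et de couplage vérifient toutes deux la condition de contrôle géométrique [1]. Nous montrons que, sans ces hypothèses, la contrôlabilité approchée peut être en défaut en tout temps fini (Théorèmes 2.1 et 2.2). La preuve construit une famille de fonctions propres, aux fréquences très denses, pour lesquelles le test de Fattorini–Hautus est violé à un même second membre près. Une superposition de ces modes annule ce second membre sur un intervalle de temps arbitrairement long.

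## 1 Introduction

The control of coupled wave equations through one of their components is delicate when the control and the coupling act in disjoint regions. The basic example is the $2$-coupled cascade system

$$
\begin{cases}
y_1''+Ay_1+c\,y_2=0 & \text{in }(0,T)\times\Omega,\\
y_2''+Ay_2=\mathbf 1_\omega v & \text{in }(0,T)\times\Omega,\\
y_1=y_2=0 & \text{on }(0,T)\times\partial\Omega .
\end{cases}\tag{1}
$$

Here $A$ is a symmetric second order elliptic operator with smooth coefficients, $\omega$ is the control region, and $c\ge0$ is smooth and independent of time. We call $O=\{c>0\}$ the coupling region. The adjoint system is

$$
u''+Au=0,\qquad w''+Aw+cu=0,\qquad u=w=0\ \text{ on }\partial\Omega .\tag{2}
$$

Approximate controllability of (1) in time $T$ is dual to the unique continuation property

$$
w=0\ \text{ in }(0,T)\times\omega\quad\Longrightarrow\quad u=w=0 .\tag{3}
$$

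For one equation no geometric assumption is needed. By the theorems of Robbiano [19] and Tataru [21] (see [14]), a solution of $u''+Au=0$ which vanishes on a nonempty open set during a long enough finite time is zero. If $\omega\cap O\ne\emptyset$, applying this to $u$ and then to $w$ gives (3). This is the geometry in which Tebou [22] obtained approximate insensitizing controls.

Disjoint regions were treated by Dáger [10] in dimension one, and by Rosier and de Teresa [20] for periodic groups. Alabau-Boussouira [1] then proved exact controllability of abstract cascade systems in large time, assuming that a single equation is exactly observable both through the control operator and through the coupling. For (1) this holds when $\omega$ and $O$ both satisfy the Geometric Control Condition (GCC) of Bardos, Lebeau and Rauch [5]. She extended the result to $N$ equations in [3]. On closed manifolds, Dehman, Le Rousseau and Léautaud [11] found the minimal control time. Cui, Laurent and Wang [9] characterized exact controllability of general systems by a condition along rays together with unique continuation for eigenfunctions.

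The two observability hypotheses of [1] are necessary for the exact observability of (2), as shown in [2]. This does not decide whether they are needed for (3), and there were reasons to think that they are not. Kavian and de Teresa [13] proved unique continuation for parabolic cascades with disjoint regions. Property (3) always holds for $T=\infty$ when $c\geq 0$, $c\not\equiv0$ (see Section 2). Moreover, the familiar counterexamples use either a coupling which changes sign (Boyer and Olive [6]) or coefficients which depend on time (Alinhac and Baouendi [4]; see also [17] for observability). To our knowledge it was not known whether (3) holds for some finite $T$ when $\omega$ and $O$ are arbitrary.

This Note shows that it does not. We work on

$$
\Omega=(-1,1)\times\mathbb T,\qquad \omega=(-1,0)\times\mathbb T,\qquad \mathbb T=\mathbb R/2\pi\mathbb Z,
$$

with variables $(x,\theta)$ and the operator

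$$
A=-\partial_x^2-b(x)\,\partial_\theta^2,\qquad D(A)=H^2(\Omega)\cap H^1_0(\Omega),
$$

where $b$ is smooth and positive. The state of (1) is $Y=(y_1,y_2,y_1',y_2')$. We measure it in the weak space $\mathcal X=(D(A)')^4$, which contains all the state spaces used in [1, Theorem 2.1].

## 2 Main results for 2 coupled cascade systems

**Theorem 2.1.** *Let $c_*\in C^\infty(\overline\Omega)$ be nonnegative and vanish on $\omega$. There exist $b\in C^\infty([-1,1])$ and $c\in C^\infty(\overline\Omega)$, arbitrarily close in $C^\infty$ to $1$ and to $c_*$ respectively, such that*

$$
c=0\ \text{ on }\overline\omega,\qquad c>0\ \text{ on }\overline\Omega\setminus\overline\omega,
$$

*and such that, for every $T>0$, the smooth solutions of (2) on $[0,T]\times\overline\Omega$ with $w=0$ in $(0,T)\times\omega$ form an infinite-dimensional space.*

**Theorem 2.2.** *The coefficients $b,c$ in Theorem 2.1 can be chosen so that the following also holds.*

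* *(i) For every $T>0$, the closure in $\mathcal X$ of the set of states reached by (1) at time $T$ from $0$, with $v\in L^2((0,T)\times\omega)$, has infinite codimension.*
* *(ii) There is an eigenfunction $e_0$ of $A$ such that the solutions with $Y(0)=(e_0,0,0,0)$ satisfy $\inf_v\|Y(T)\|_{\mathcal X}>0$ for every $T>0$.*

*Both statements remain true if an $L^2$ Dirichlet control acts on $y_2$ on $\Gamma_1=\{-1\}\times\mathbb T$, in addition to $v$ or in place of it.*

**Remarks.**

1. The system satisfies hypotheses (A1), (A2) and (A4) of [1], with $B=\mathbf 1_\omega$, $C=c$ and $\Pi_p=\sqrt c$. The two uniqueness properties underlying the observability inequalities (A3) hold in finite time by [19, 21]. Thus Theorem 2.1 of [1] becomes false if "exact" is replaced by "approximate" in both the hypotheses and the conclusion.

2. The dimension cannot be lowered, since on an interval every nonempty open set satisfies GCC. The control region cannot be enlarged: an open set not contained in $\overline\omega$ meets $O$, and then (3) holds in finite time.

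3. One cannot take $T=\infty$. Indeed, suppose that a finite energy solution of (2) has $w=0$ in $(0,\infty)\times\omega$. The Laplace transform $\hat w(s)=(s^2+A)^{-1}(w'(0)+sw(0)-c\hat u(s))$ is meromorphic and vanishes on $\omega$. Let $u_\tau$ be the residue of $\hat u$ at $i\tau$, and $\Pi$ the projection onto $\ker(A-\tau^2)$. The coefficient of $(s-i\tau)^{-2}$ in $\hat w$ is $-\Pi(cu_\tau)/(2i\tau)$, which is zero by elliptic unique continuation. Hence $\int c|u_\tau|^2=0$, so $u_\tau=0$. Therefore $u=0$, and then $w=0$. This standard argument (compare [13]) shows that no spectral test detects our obstruction.

4. The closed ray $\{x=0\}$ meets neither $\omega$ nor $O$, so both regions fail GCC. We do not decide what happens when exactly one of them satisfies GCC, or when $b\equiv1$.

Both theorems follow from a stationary statement. Its essential feature is that the right-hand side $g$ does not depend on $n$.

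**Proposition 2.3.** *One can choose $b$ and $c$, with the closeness and sign properties of Theorem 2.1, so that there exist $g\in C^\infty(\overline\Omega)$, a countable family of eigenfunctions $\Phi_n=\phi_n(x)e^{im_n\theta}$ of $A$ (with $\phi_n$ real and $m_n\ge1$) with distinct eigenvalues $\tau_n^2$, and smooth functions $W_n\in D(A)$, such that*

$$
(A-\tau_n^2)W_n+c\,\Phi_n=g\ \text{ in }\Omega,\qquad W_n=0\ \text{ in }\omega,\tag{4}
$$

$$
\|\Phi_n\|_{C^r}+\|W_n\|_{C^r}\le C_r\exp\big(C\tau_n\log^{-4}\tau_n\big)\quad\text{for all }r.\tag{5}
$$

*Moreover the set $S=\{\tau_n\}\subset[2,\infty)$ satisfies*

$$
|\tau-\tau'|\ge\tau^{-12}\ \text{ for }\tau\ne\tau'\text{ in }S,\qquad \#\big(S\cap(t,t+t\log^{-4}t]\big)\ge t\ \text{ for large }t .\tag{6}
$$

We deduce the theorems in Section 3 and prove the proposition in Sections 4 and 5.

## 3 Proofs of the main results

We need a sine series which vanishes on an interval. The method, summing residues of the reciprocal of a canonical product, is classical (see Levinson [15]).

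**Lemma 3.1.** *Let $S\subset[2,\infty)$ satisfy (6), let $\tau_0\in S$ and let $T>0$. There are $\kappa>0$ and real numbers $(a_\tau)_{\tau\in S}$, infinitely many of them nonzero, with $a_{\tau_0}\neq0$, such that*

$$
|a_\tau|\le Ce^{-\kappa\tau/\log^2\tau},\qquad \sum_{\tau\in S}a_\tau\sin(\tau t)=0\quad\text{for }|t|\le T .
$$

*Proof.* Put $\rho(t)=1/\log(e+t)$ and $Z_0(t)=\int_0^t(T/\pi+\rho)$. Let $t_{l+1}=t_l+t_l\log^{-4}t_l$, with $t_0$ large. By (6) we can select $\lfloor Z_0(t_{l+1})\rfloor-\lfloor Z_0(t_l)\rfloor$ points of $S$ in each $(t_l,t_{l+1}]$. Adding $\tau_0$, we get a set $S'$ whose counting function $Z$ satisfies

$$
|Z(t)-Z_0(t)|\le Ct\rho(t)^4\qquad(t\ge0).
$$

Let $F(z)=\prod_{\tau\in S'}(1-z^2/\tau^2)$. We claim that, for some $\kappa>0$,

$$
\log|F(z)|\ge T|\operatorname{Im}z|+2\kappa R\log^{-2}R\tag{7}
$$

whenever $R=|z|$ is large and $\operatorname{dist}(R,S')\ge R^{-14}$.

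Write $\log|F(z)|=\int_0^\infty\log|1-z^2/t^2|\,dZ(t)$ and split $dZ=\frac T\pi dt+\rho\,dt+d(Z-Z_0)$. The first part gives $T|\operatorname{Im}z|$, since $\int_0^\infty\log|1-z^2/t^2|\,dt=\pi|\operatorname{Im}z|$. The second is at least

$$
\int_0^\infty\log|1-R^2/t^2|\,\rho(t)\,dt=\int_0^\infty\log|1-R^2/t^2|\,\big(\rho(t)-\rho(R/\sqrt2)\big)\,dt .
$$

The last integrand is nonnegative, and the interval $[R,2R]$ contributes at least a positive multiple of $R\log^{-2}R$.

In the third part, the interval $|t-R|\le R^{-14}/2$ contains no point of $S'$ and contributes $o(1)$. On its complement we integrate by parts, using

$$
\big|\partial_t\log|1-z^2/t^2|\big|\le\frac{2R^2}{t\,|t^2-R^2|}.
$$

Both the boundary terms and the integral are $O(R\log^{-3}R)$. This proves (7).

Set $a_\tau=1/F'(\tau)$ on $S'$ and $a_\tau=0$ elsewhere. For large $\tau\in S'$, (7) applies on the two circles $|z|=\tau\pm\tau^{-13}$. The residues of $z/F(z)$ between them add up to $2\tau a_\tau$, which gives the bound on $a_\tau$. For $|t|\le T$, the integral of $\sin(tz)/F(z)$ over these circles tends to $0$ as $\tau\to\infty$. The residue at each of $\pm\tau$ is $a_\tau\sin(\tau t)$, so the series vanishes. ∎

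*Proof of Theorem 2.1.* Fix an index $n_0$, independent of $T$. Apply Lemma 3.1 with $\tau_0=\tau_{n_0}$, write $a_n=a_{\tau_n}$, and set

$$
u=\sum_na_n\sin(\tau_nt)\operatorname{Im}\Phi_n,\qquad w=\sum_na_n\sin(\tau_nt)\operatorname{Im}W_n .
$$

By (5) both series converge with all their derivatives. We have $u''+Au=0$, the Dirichlet conditions hold, and $w=0$ on $\omega$. Since $c$ is real, (4) gives

$$
w''+Aw+cu=(\operatorname{Im}g)\sum_na_n\sin(\tau_nt)=0\qquad(|t|\le T).
$$

The pairs $(\partial_t^{2l}u,\partial_t^{2l}w)$, $l\ge0$, have the same properties. They are linearly independent, because $\partial_t^{2l+1}u(0)=\sum_n a_n\tau_n(-\tau_n^2)^l\operatorname{Im}\Phi_n$ is an orthogonal series and infinitely many $a_n$ are nonzero. ∎

*Proof of Theorem 2.2.* For each of these solutions, consider

$$
J(t)=\langle y_1',u\rangle-\langle y_1,u'\rangle+\langle y_2',w\rangle-\langle y_2,w'\rangle .
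$$

This is a continuous linear form of $Y(t)\in\mathcal X$, and $J'=\int_\omega vw=0$ on $[0,T]$. A Dirichlet control on $\Gamma_1$ adds only its pairing with the normal derivative of $w$ on $\Gamma_1$, which is zero.

Thus the states reached from $0$ are annihilated by all the forms $J(T)$. These forms span an infinite-dimensional space, by uniqueness for the Cauchy problem (2). This proves (i). For (ii), take $e_0=\operatorname{Im}\Phi_{n_0}$. Then $J(T)=J(0)=-a_{n_0}\tau_{n_0}\|e_0\|_{L^2}^2\ne0$ for every control. ∎

## 4 Independence of products of solutions

In Fourier series, (4) becomes a family of moment problems for $c$ against products of solutions of ordinary differential equations. At frequency $k$ each problem has about $k^{7/6}$ conditions. We show that a very small perturbation of $b$ makes all these problems solvable with a loss of at most $e^{k^{0.8}}$.

Two ideas are borrowed. We separate parameters by products of generators, as in ensemble control (Li and Khaneja [16]). We recover these products by differentiating in switching times, as in nonlinear observability (Hermann and Krener [12]).

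We use two classical inequalities for a real polynomial $f$ of degree at most $D$. Markov's inequality [18] gives $\sup|f'|\le2D^2\sup|f|$ on an interval of length one. The Brudnyi–Ganzburg inequality [7] states that, for a convex body $B\subset\mathbb R^d$ and a subset $B'\subset B$ of positive measure,

$$
\sup_B|f|\le\big(4d\,|B|/|B'|\big)^D\sup_{B'}|f| .\tag{8}
$$

We write $[f](x)=\max(|f(x)|,|f'(x)|)$, and we fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. For large $k$ put

$$
L=\lfloor k^{0.7}\rfloor,\qquad \eta=e^{-\log^2k}.
$$

A *$k$-family* is a finite family of triples $(m_\nu,\mu_\nu,\lambda_\nu)$, with integers $1\le m_\nu\le k$, $|\mu_\nu|\le2k$ and reals $0\le\lambda_\nu\le3k^2$, such that:

* the numbers $\sigma_\nu=m_\nu^2+\mu_\nu^2$ take at most $L$ values, each at most $L$ times;
* $|\lambda_\nu-\lambda_{\nu'}|\ge k^{-10}$ whenever $\nu\ne\nu'$ and $\sigma_\nu=\sigma_{\nu'}$.

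**Lemma 4.1.** *For every large $k$ there is a smooth $q=q_k\ge0$, supported in $[0,k^{-3}]$, with $|q^{(r)}|\le C_r\eta k^{9r}$ for all $r$, which has the following property. Take any $\beta\in[1,2]$, any $k$-family, and any real solutions of*

$$
\phi_\nu''=\big(m_\nu^2(\beta+q)-\lambda_\nu\big)\phi_\nu,\qquad \psi_\nu''=\big(\mu_\nu^2(\beta+q)-\lambda_\nu\big)\psi_\nu\tag{9}
$$

*with $[\phi_\nu](0)=[\psi_\nu](0)=1$. Then for all real $t_\nu$,*

$$
\max_{[0,k^{-3}]}\Big|\sum_\nu t_\nu\phi_\nu\psi_\nu\Big|\ge e^{-k^{3/4}}\max_\nu|t_\nu| .
$$

*Proof.* Assume $\max|t_\nu|=1$. The vector $X$ with blocks $t_\nu(\phi_\nu\psi_\nu,\phi_\nu'\psi_\nu,\phi_\nu\psi_\nu',\phi_\nu'\psi_\nu')$ solves $X'=(P+(\beta+q)Q)X$, where on the block $\nu$

$$
\begin{aligned}
Pz&=\big(z_2+z_3,\ z_4-\lambda_\nu z_1,\ z_4-\lambda_\nu z_1,\ -\lambda_\nu(z_2+z_3)\big),\\
Qz&=\big(0,\ m_\nu^2z_1,\ \mu_\nu^2z_1,\ \mu_\nu^2z_2+m_\nu^2z_3\big).
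\end{aligned}
$$

We use the supremum norm on vectors. For $0\le q\le1$ the matrix of the system has norm at most $21k^2$. Since $|X(0)|=1$, we have $1/2\le|X|\le2$ on $[0,k^{-3}]$. Each block satisfies $z_1z_4=z_2z_3$; we call such vectors *decomposable*.

Let $E_\nu$ be the linear form giving the first entry of block $\nu$, and let $E=\sum E_\nu$. We must bound $\max|EX|$ from below.

*Step 1: an algebraic lower bound.* Direct computation gives $E_\nu Pz=z_2+z_3$, $E_\nu P^2z=2z_4-2\lambda_\nu z_1$, and

$$
E_\nu PQ=\sigma_\nu E_\nu,\qquad E_\nu P^3Q=-4\lambda_\nu\sigma_\nu E_\nu .
$$

Therefore

$$
E\prod_{\sigma\ne\sigma_\nu}(PQ-\sigma)\prod_{\nu'\ne\nu,\ \sigma_{\nu'}=\sigma_\nu}(P^3Q+4\lambda_{\nu'}\sigma_\nu)=\kappa_\nu E_\nu,\qquad|\kappa_\nu|\ge k^{-10L},\tag{10}
$$

where $\sigma$ runs over the distinct values of the $\sigma_{\nu'}$.

Let $X^0$ be decomposable with $1/2\le|X^0|\le2$. In each block, $|z_2|,|z_3|\le|z_2+z_3|+|z_1z_4|^{1/2}$. Hence $|E_\nu P^aX^0|\ge1/(8k^2)$ for some $\nu$ and some $a\in\{0,1,2\}$.

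Multiply (10) on the right by $P^a$, and express $P,Q$ in terms of

$$
M_0=P+\beta Q,\qquad M_1=M_0+\eta Q .
$$

There are at most $2L$ factors, and in each one the absolute values of the coefficients add up to at most $\eta^{-5}$. So some word $M$ in $M_0,M_1$, of length at most $6L$ and possibly empty, satisfies

$$
|EMX^0|\ge k^{-10L}\eta^{10L}/(8k^2)\ge\eta^{11L}.\tag{11}
$$

*Step 2: one random cell.* A cell consists of $12L$ consecutive intervals of lengths $k^{-9}s_l$, where $s=(s_l)$ is uniformly distributed in $[1,2]^{12L}$. On the odd intervals we put $q=0$. On the even ones we put $q=\eta\chi(\xi)$, where $\xi\in[0,1]$ is the affine coordinate of the interval.

If $X=X^0$ at the start of the cell, the value of $EX$ at its end is

$$
f(s)=ER_{12L}(s_{12L})\cdots R_1(s_1)X^0 .
$$

Here $R_l(s_l)$ is the propagator over $[0,1]$ of $dX/d\xi=k^{-9}s_l(M_0+qQ)X$. It is entire in $s_l$, and its Taylor coefficient of order $r$ has norm at most $(21k^{-7})^r/r!$. Also $R_l(0)=I$, and $R_l'(0)$ equals $k^{-9}M_0$ for odd $l$ and $k^{-9}M_1$ for even $l$.

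Every word of length at most $6L$ is a subsequence of the alternating word of length $12L$. By (11), some mixed derivative $\partial^{\mathbf l}$, in at most $6L$ distinct variables, therefore satisfies

$$
|\partial^{\mathbf l}f(0)|\ge k^{-54L}\eta^{11L}\ge\eta^{12L}.\tag{12}
$$

Let $f_D$ be the Taylor polynomial of $f$ at $0$ of degree $D=\lceil k^{0.72}\rceil$. On $[0,2]^{12L}$ the homogeneous part of $f$ of degree $r$ is at most $2L^2k^{-6r}$, so $|f-f_D|\le k^{-4D}$.

Suppose that $|f|\le k^{-4D}$ on at least half of the cube $[1,2]^{12L}$. By (8), $|f_D|\le2k^{-4D}(96L)^D$ on this cube. Apply Markov's inequality at most $6L$ times, and then (8) on the diagonal line with $B=[0,2]$ and $B'=[1,2]$. This gives

$$
|\partial^{\mathbf l}f(0)|=|\partial^{\mathbf l}f_D(0)|\le2k^{-4D}(768L)^D(2D^2)^{6L}\le k^{-2D},
$$

which contradicts (12) for large $k$. Hence $|f(s)|>k^{-4D}\ge2e^{-k^{3/4}}$ with probability at least $1/2$.

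*Step 3: one perturbation for all data.* Place $\lceil k^4\rceil$ independent cells side by side, starting at $0$. They fit in $[0,k^{-3}]$, and the resulting $q$ satisfies the derivative bounds.

Fix the data, namely $\beta$, the $k$-family and the decomposable unit vector $X(0)$. Conditioning on the earlier cells and using Step 2, we find that $\max|EX|\le2e^{-k^{3/4}}$ with probability at most $2^{-k^4}$.

The data consist of at most $2L^2$ integers and $5L^2+1$ real numbers, all bounded by $3k^2$. For each choice of the integers, take an $e^{-k}$-net inside the admissible set of real parameters. These nets have at most $e^{k^3}$ points in total. So some $q$ gives $\max|EX|>2e^{-k^{3/4}}$ at all net points. By Duhamel's formula, changing the real parameters by $e^{-k}$ changes $EX$ by at most $CL^2e^{-k}$. The lemma follows. ∎

Fix $\zeta\in C_c^\infty(-1,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[0,1]$.

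**Corollary 4.2.** *Let $q=q_k$ and $\beta\in[1,2]$, and let $\phi_\nu,\psi_\nu$ be nonzero real solutions of (9) for a $k$-family. For any complex numbers $d_\nu$ there is a smooth $f$ on $[-k^{-3},2k^{-3}]$ such that*

$$
\int\zeta(k^3x)f\phi_\nu\psi_\nu\,dx=d_\nu\ \text{ for all }\nu,\qquad|f^{(r)}|\le C_rk^{9r}e^{k^{0.8}}\max_\nu\frac{|d_\nu|}{[\phi_\nu](0)\,[\psi_\nu](0)} .
$$

*Proof.* Normalize as in Lemma 4.1. By (9), the products $F_\nu=\phi_\nu\psi_\nu$ satisfy $|F_\nu^{(r)}|\le C_rk^{9r}$ on this interval. The bound for $r=1$ and Lemma 4.1 show that the Gram matrix $\big(\int\zeta(k^3x)F_\nu F_{\nu'}\big)$ has least eigenvalue at least $e^{-4k^{3/4}}$. Solve for $f$ in the span of the $F_\nu$. ∎

## 5 Construction of the operator and of the coupling

We now prove Proposition 2.3. The coefficient $b$ will have a sequence of shrinking wells accumulating at $x=0$, each trapping one range of frequencies. Trapping modes in shrinking intervals is reminiscent of the construction of Castro and Zuazua [8] for rough coefficients.

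After a small translation in $x$ and Fejér summation in $\theta$, we may assume that $c_*\ge0$ is a trigonometric polynomial in $\theta$ which vanishes for $x\le\delta$, for some $\delta\in(0,1)$.

Below, $K\ge100$ is an absolute constant, fixed in the proof of Lemma 5.1. All statements are for $j\ge j_0$, with $j_0$ large in terms of $K$ and $c_*$. The constants $C,C_r$ do not depend on $j_0$, on $j$ or on the mode. The norm $\|\cdot\|$ is that of $L^2(-1,1)$.

### 5.1 The coefficient $b$

Choose $U\in C^\infty(\mathbb R;[0,1])$ with $U=0$ on $[-1,1]\cup[K,2K]$ and $U=1$ outside $(-2,2)\cup(K-1,2K+1)$. Put

$$
\ell_j=e^{-j^2},\quad h_j=e^{-j^3},\quad k_j=e^{j^4},\quad\eta_j=e^{-j^8},\quad x_j=\ell_j/2,\quad\zeta_j(x)=\zeta\big(k_j^3(x-x_j)\big).
$$

Then $\zeta_j$ is supported in $I_j=[x_j-k_j^{-3},x_j+2k_j^{-3}]\subset(\ell_j/4,\ell_j)$. We have $30K\ell_j<\min(\ell_{j-1}/4,\delta)$, and $k_j$ exceeds the degree of $c_*$. Define

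$$
V(x)=\sum_{j\ge j_0}\big(h_jU(x/\ell_j)+q_{k_j}(x-x_j)\big),\qquad b=\alpha+V,
$$

where $\alpha\in[1,1+\varepsilon]$ and $\varepsilon=1/k_{j_0-1}$. The series converges in $C^\infty$, and $b\to1$ in $C^\infty$ as $j_0\to\infty$. On $I_j$ we have $b=\beta_j+q_{k_j}(\cdot-x_j)$ with a constant $\beta_j\in[1,2]$.

Let $H_\mu=-\partial_x^2+\mu^2b$ on $(-1,1)$ with Dirichlet conditions. Its eigenvalues satisfy $\lambda_{\mu,l}\ge\mu^2+l^2$ for $l\ge1$, and $\lambda_{\mu,l}-\alpha\mu^2$ does not depend on $\alpha$. Consider the set of $\alpha$ for which

$$
|\lambda_{m,l}-\lambda_{\mu,l'}|<\frac{\varepsilon}{20}\big((1+m)(1+\mu)\,l\,l'\big)^{-2}
$$

for some $l,l'$ and some distinct $m,\mu\ge0$. Its measure is at most $\frac{\varepsilon}{10}(\pi^2/6)^4<\varepsilon$, so we can fix $\alpha$ outside it. If $m>k_{j_0-1}$ and $\lambda\le3m^2$ is an eigenvalue of $H_m$, it follows that

$$
\operatorname{dist}(\lambda,\operatorname{spec}H_\mu)\ge m^{-10}\qquad\text{for all }\mu\in\mathbb Z\text{ with }|\mu|\ne m .\tag{13}
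$$

Indeed, an eigenvalue within distance $1$ of $\lambda$ has both indices at most $2m$.

### 5.2 The eigenfunctions

For an integer $m\in(k_{j-1},k_j]$ put $\Lambda=\Lambda_m=m\ell_jh_j^{1/2}$. Then

$$
k_j^{0.9}\le\Lambda\le m\log^{-4}m .\tag{14}
$$

**Lemma 5.1.** *The operator $H_m$ has $\lceil m^{2/3}\rceil$ eigenvalues in $[\alpha m^2,(\alpha+h_j/4)m^2]$, at mutual distances at least $1$, whose real eigenfunctions $\phi$ can be normalized so that:*

* *(a) $[\phi](x)\ge e^{\Lambda}$ for $|x|\le\ell_j$;*
* *(b) $|\phi|\le e^{5K\Lambda}$ everywhere, and $|\phi|\le1$ on $[20K\ell_j,1]$;*
* *(c) $1+\int_{-\ell_j}^{\ell_j}\phi^2\le e^{-\Lambda}\|\phi\|$;*
* *(d) the integral of $\phi^2$ outside $[2\ell_j,20K\ell_j]$ is at most $e^{-\Lambda}\|\phi\|^2$.*

*Proof.* In the variable $\xi=x/\ell_j$, the operator $\ell_j^2(H_m-\alpha m^2)$ becomes

$$
\mathcal H=-\partial_\xi^2+\Lambda^2\mathcal V,\qquad\mathcal V(\xi)=V(\ell_j\xi)/h_j .
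$$

We have $\mathcal V\ge U$ everywhere, $\mathcal V\le U+1/16$ for $|\xi|\le30K$, and $\mathcal V$ equals a constant $v_j\le1/16$ on $[K,2K]$.

*Choice of the eigenvalues.* For $E\in[\Lambda^2/8,\Lambda^2/4]$, let $f=\chi(\xi/K-1)\exp\big(i\xi\sqrt{E-v_j\Lambda^2}\big)$. Then $\|(\mathcal H-E)f\|_{L^2}\le C_0\Lambda K^{-1}\|f\|_{L^2}$, where $C_0\ge1$ depends only on $\chi$. We fix $K=100C_0$. Thus $\mathcal H$ has an eigenvalue within $\Lambda/100$ of each such $E$.

Let $\mathcal H^-$ be the Dirichlet realization of the same expression on $(-1/\ell_j,K-1)$. By Neumann bracketing at $\xi=\pm2$, it has at most $1+2\Lambda/\pi\le\Lambda$ eigenvalues in $[0,\Lambda^2/4]$. Divide $[\Lambda^2/8,\Lambda^2/4]$ into $\lfloor3\Lambda\rfloor$ equal open intervals, each of length at least $\Lambda/24$. At least $\Lambda$ of them contain no eigenvalue of $\mathcal H^-$.

Near their midpoints we obtain at least $\Lambda\ge\lceil m^{2/3}\rceil$ eigenvalues of $\mathcal H$. They are at distance at least $1$ from each other and from $\operatorname{spec}\mathcal H^-$.

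*Decay.* Let $E$ be one of them, with a real eigenfunction $\varphi$ such that $\sup|\varphi|=1$. Where $U=1$ we have $(\varphi^2)''\ge\Lambda^2\varphi^2$. By the maximum principle, $|\varphi|$ attains its maximum in $[-2,2K+1]$, and

$$
\varphi^2\le2e^{-(K/2-2)\Lambda}\ \text{ on }[K/2,K/2+1],\qquad\varphi^2\le e^{-\Lambda(\xi-2K-1)}\ \text{ for }\xi\ge2K+1 .\tag{15}
$$

For $|\xi|\le30K$ we have $|\varphi''|\le\Lambda^2|\varphi|$. In this range $G=\Lambda|\varphi|+|\varphi'|$ therefore satisfies

$$
G(\xi)\le e^{\Lambda|\xi-\xi'|}G(\xi'),\qquad\sup_IG\le C\Lambda^2\|\varphi\|_{L^2(I)}\ \text{ on unit intervals }I.\tag{16}
$$

Multiply $\varphi$ by a cutoff which falls from $1$ to $0$ on $[K/2,K/2+1]$. Since $\|(\mathcal H^--E)^{-1}\|\le1$, (15) and (16) give

$$
\|\varphi\|_{L^2(-1/\ell_j,\,K/2)}\le C\Lambda^2e^{-(K/4-1)\Lambda}\le e^{-21\Lambda}.\tag{17}
$$

By (16) and (17), the number $\gamma=G(0)$ satisfies $e^{-3K\Lambda}\le\gamma\le e^{-20\Lambda}$.

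*Normalization.* Set $\phi(x)=\gamma^{-3/2}\varphi(x/\ell_j)$. Then (b) follows from (15). For $|x|\le\ell_j$, (16) gives

$$
|\phi(x)|\le\gamma^{-1/2}e^{\Lambda},\qquad[\phi](x)\ge\gamma^{-1/2}e^{-2\Lambda},
$$

which proves (a). From $\sup\phi^2\le2\|\phi\|\|\phi'\|\le4m\|\phi\|^2$ we get $\|\phi\|\ge\gamma^{-3/2}e^{-\Lambda}$. The left side of (c) is at most $2\gamma^{-1}e^{2\Lambda}\le2\gamma^{1/2}e^{3\Lambda}\|\phi\|$, which proves (c). Finally, (d) follows from (17), (b) and the lower bound on $\|\phi\|$. ∎

Let $\mathcal I_j$ index the modes $(m_n,\lambda_n,\phi_n)$ given by Lemma 5.1 when $m$ runs over the *perfect squares* in $(k_{j-1},k_j]$. Put $\mathcal I=\bigcup_j\mathcal I_j$ and $\tau_n=\lambda_n^{1/2}$. By (13) and Lemma 5.1,

$$
|\lambda_n-\lambda_{n'}|\ge m_n^{-10}\qquad(n\ne n').\tag{18}
$$

This implies the first part of (6). For $n\in\mathcal I_j$ we have $0\le\tau_n-\sqrt\alpha\,m_n\le h_jm_n=o(m_n\log^{-4}m_n)$. Hence, for large $t$, the interval $(t,t+t\log^{-4}t]$ contains all the frequencies attached to at least $C^{-1}t^{1/2}\log^{-4}t$ squares. These are at least $C^{-1}t^{7/6}\log^{-4}t\ge t$ points, which proves the second part.

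### 5.3 The mean value of the coupling and the function $g$

Let $c^+(x)=\exp(-e^{1/x})$ for $x>0$ and $c^+(x)=0$ for $x\le0$. We look for the coupling in the form

$$
c=c_*+\frac{c^+}{j_0}+\sum_{j\ge j_0}\eta_j\zeta_j+\sum_{j\ge j_0}c^{(j)},\qquad c^{(j)}=\zeta_j(x)\sum_{0<|p|\le k_j}f_{j,p}(x)e^{ip\theta},\tag{19}
$$

with $f_{j,-p}=\overline{f_{j,p}}$. Write $c=\sum_pc_p(x)e^{ip\theta}$. The mean value $c_0$ does not depend on the unknown functions $f_{j,p}$.

On $[\ell_j,20K\ell_j]$ we have $c_0=c^+/j_0\le e^{-10Kk_j}$. By (b) and (c), for $n\in\mathcal I_j$ with $m_n=m$,

$$
0\le\int c_0\phi_n^2\le Ce^{-\Lambda_m}\|\phi_n\| .\tag{20}
$$

Fix $\vartheta\in C_c^\infty(1,21K)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[2,20K]$. For a square $m\in(k_{j-1},k_j]$, set

$$
g_m=\vartheta(x/\ell_j)\sum_{n:\,m_n=m}t_n\frac{\phi_n}{\|\phi_n\|},
$$

where the $t_n$ are determined by

$$
\int g_m\phi_n=\int c_0\phi_n^2\qquad(m_n=m).\tag{21}
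$$

Divide each equation by $\|\phi_n\|$. By orthogonality and (d), the matrix of this system differs from the identity by at most $e^{-\Lambda_m}$ in each entry. So it is invertible, and (20) gives $|t_n|\le Ce^{-\Lambda_m}$. With (14),

$$
\|g_m\|_{C^r}\le C_rk_j^{C_r}e^{-k_j^{0.9}},\qquad\operatorname{supp}g_m\subset(\ell_j,1).\tag{22}
$$

Put $g_\mu=0$ for all other integers $\mu$, and

$$
g^{(j)}=\sum_{k_{j-1}<m\le k_j}g_me^{im\theta},\qquad g=\sum_{j\ge j_0}g^{(j)} .
$$

By (22), $g$ is smooth and vanishes on $\omega$.

### 5.4 The oscillating part of the coupling

For $n\in\mathcal I$ and $p\in\mathbb Z$, let $\psi_{n,p}$ be a nonzero real solution of

$$
-\psi''+(m_n+p)^2b\,\psi=\lambda_n\psi,\qquad\psi(1)=0 .
$$

When $|m_n+p|=m_n$ we take $\psi_{n,p}=\phi_n$. We shall achieve

$$
\int c_p\,\phi_n\psi_{n,p}=\int g_{m_n+p}\,\psi_{n,p}\qquad\text{for all }n\in\mathcal I,\ p\in\mathbb Z.\tag{23}
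$$

For $p=0$ this is (21).

Write $\mathcal I_{\le j}=\bigcup_{j'\le j}\mathcal I_{j'}$. If $n\in\mathcal I_{\le j}$, $|p|\le k_j$ and $|m_n+p|\ne m_n$, then

$$
\|\psi_{n,p}\|_{L^2(\ell_j,1)}\le k_j^{17}\,[\psi_{n,p}](x_j).\tag{24}
$$

To see this, multiply $\psi_{n,p}$ by a cutoff which rises from $0$ to $1$ on $[x_j,x_j+k_j^{-3}]$. The product lies in the domain of $H_{m_n+p}$, and its image under $H_{m_n+p}-\lambda_n$ has norm at most $Ck_j^6[\psi_{n,p}](x_j)$. Now apply (13).

Let $c^{\le j}$ be (19) with the last sum stopped at $j$, and let $g^{\le j}=\sum_{j'\le j}g^{(j')}$. We construct the $f_{j,p}$ by induction on $j$, so that

* $\sum_p|f_{j,p}|\le\eta_j$ on $I_j$;
* (23) holds with $c^{\le j},g^{\le j}$ in place of $c,g$, for all $n\in\mathcal I_{\le j}$ and all $p\ne0$.

For $|p|>k_j$ both sides of this truncated identity vanish. For $0<|p|\le k_j$ it reads

$$
\int\zeta_jf_{j,p}\,\phi_n\psi_{n,p}=d_{n,p},\qquad d_{n,p}:=\int\big(g^{\le j}_{m_n+p}-c_p^{\le j-1}\phi_n\big)\psi_{n,p}.\tag{25}
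$$

We claim that

$$
|d_{n,p}|\le k_j^{C}e^{-k_j^{0.9}}\,[\phi_n](x_j)\,[\psi_{n,p}](x_j).\tag{26}
$$

Suppose first that $n\in\mathcal I_{\le j-1}$. By the induction hypothesis, $d_{n,p}=\int g^{(j)}_{m_n+p}\psi_{n,p}$. This vanishes unless $m_n+p>k_{j-1}\ge m_n$. In that case (22) and (24) give (26), because $[\phi_n](x_j)\ge1$ by (a).

Suppose next that $n\in\mathcal I_j$. Since $p\ne0$, the function $c_p^{\le j-1}$ is bounded by $C$ and supported in $[20K\ell_j,1]$, where $|\phi_n|\le1$. The function $g^{\le j}_{m_n+p}$ is bounded by $C$ and supported in $(\ell_j,1)$. For $p\neq-2m_n$, (24) therefore gives

$$
|d_{n,p}|\le Ck_j^{17}[\psi_{n,p}](x_j).
$$

For $p=-2m_n$ we have $g_{-m_n}=0$ and $\psi_{n,p}=\phi_n$, so $|d_{n,p}|\le C$ and the same bound holds. Since $[\phi_n](x_j)\ge e^{k_j^{0.9}}$ by (a) and (14), we obtain (26).

Now fix $0<p\le k_j$. The triples $(m_n,m_n\pm p,\lambda_n)$, for $n\in\mathcal I_{\le j}$ and both signs, form a $k_j$-family:

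* the numbers $m_n^2+(m_n\pm p)^2$ take at most $2k_j^{1/2}$ values, since $m_n$ is a square;
* each value comes from at most two integers $m_n$ per sign, so it is taken at most $4\lceil k_j^{2/3}\rceil$ times;
* the two signs give different values for the same $n$, and (18) separates different $n$.

Apply Corollary 4.2, translated to $x_j$, with the targets $d_{n,p}$ for the sign $+$ and $\overline{d_{n,-p}}$ for the sign $-$. We obtain $f_{j,p}$ such that (25) holds for both $p$ and $-p$, and

$$
|f_{j,p}^{(r)}|\le C_rk_j^{C+9r}\exp\big(k_j^{0.8}-k_j^{0.9}\big)\quad\text{on }I_j .
$$

In particular $\sum_p|f_{j,p}|\le\eta_j$, which closes the induction.

These bounds show that (19) converges in $C^\infty$ and that $c\to c_*$ as $j_0\to\infty$. The function $c$ is real, vanishes for $x\le0$, and satisfies $c\ge c_*+c^+/j_0>0$ for $x>0$. Letting $j\to\infty$ with $n$ and $p$ fixed gives (23).

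### 5.5 End of the proof of Proposition 2.3

Fix $n\in\mathcal I_j$ and write $\Lambda=\Lambda_{m_n}$. For $\mu=m_n+p$, the Fourier coefficient of $g-c\Phi_n$ of order $\mu$ is $F_\mu=g_\mu-c_p\phi_n$. It vanishes on $[-1,0]$. Let $w_\mu$ be the solution of

$$
-w_\mu''+(\mu^2b-\lambda_n)w_\mu=F_\mu,\qquad w_\mu=0\ \text{ on }[-1,0].
$$

Green's formula and (23) give $w_\mu(1)\,\psi_{n,p}'(1)=\int F_\mu\psi_{n,p}=0$. Hence $w_\mu(1)=0$, so $w_\mu\in D(H_\mu)$.

If $|\mu|\ne m_n$, then $\|w_\mu\|\le m_n^{10}\|F_\mu\|$ by (13). If $|\mu|=m_n$, then $|F_\mu|\le Ce^{5K\Lambda}$, and Gronwall's inequality in the variable $\xi$, as in (16), gives $|w_\mu|\le Ce^{8K\Lambda}$ on $[0,3K\ell_j]$. On $[3K\ell_j,1]$ we have $\mu^2b-\lambda_n\ge\frac34m_n^2h_j\ge1$, so the maximum principle extends this bound to the whole interval.

Thus $W_n=\sum_\mu w_\mu e^{i\mu\theta}$ belongs to $D(A)$, satisfies (4), and has $L^2$ norm at most $Ce^{8K\Lambda}$. By elliptic regularity, derivatives of $W_n$ and $\Phi_n$ cost only powers of $m_n$. Hence

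$$
\|\Phi_n\|_{C^r}+\|W_n\|_{C^r}\le C_re^{9K\Lambda},
$$

and (14) gives (5). Property (6) was proved in Section 5.2. ∎

## 6 Further generalizations to higher dimensions and to $N$ coupled cascade systems

For $d\ge3$, equip $(-1,1)\times\mathbb T^{d-1}$ with the metric

$$
dx^2+b^{-1}d\theta_1^2+b\,d\theta_2^2+\sum_{3\le l\le d-1}d\theta_l^2 .
$$

Its volume is Lebesgue measure, and its Laplace–Beltrami operator acts as $-A$ on functions of $(x,\theta_1)$. The solutions of Section 3 therefore give the same failure of (3), and of approximate controllability, for a Riemannian metric arbitrarily $C^\infty$-close to the flat one. The coupling is $c(x,\theta_1)$ and the control region is $\{x<0\}$.

In dimension two, the substitution $r^2/2=x+2$ preserves area. It turns the example into one for a smooth elliptic operator in divergence form on a planar annulus.

Finally, consider an $N$-coupled cascade as in [1, Section 3], with our operator $A$ and a single control acting on $y_N$ from $\omega$ or $\Gamma_1$. Suppose that $y_N$ enters the equation for $y_{N-1}$ through our coefficient $c$. Then $(y_{N-1},y_N)$ solves the $2$-coupled system of Theorem 2.2. Hence, whatever the other bounded couplings are, the $N$-coupled system is not approximately controllable in any finite time.
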